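# The First Feasible Point of Pseudo-Transient Continuation for Quadratic Programming: An Asymptotically Sharp Bound and an Application to Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recent solver for strictly convex quadratic programs (QPs), based on pseudo-transient continuation (PTC), integrates a dual flow from zero multipliers until the primal and dual residuals are small. Since its dual residual vanishes identically, it stops at the first point that is feasible within tolerance. In this letter, we ask how suboptimal this point can be. We assume exact integration and measure costs from the minimum under the equality constraints alone. With zero tolerances and no time limit, the worst ratio of returned to optimal cost is $4-(8\pi^2+o(1))/\ln\kappa$ as $\kappa\to\infty$, where $\kappa$ bounds the norm of the dual Hessian divided by the PTC parameter. The worst ratio exceeds one for every $\kappa$. Our upper bounds hold at every instant, for every feasible QP, and give a factor of two when $\kappa\le42$. Finally, we construct a Model Predictive Control (MPC) problem, with a stable plant and an unbounded polyhedral input set, for which exact MPC is globally exponentially stable, whereas the first feasible point makes the closed loop diverge for a suitable PTC parameter.**

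***Index Terms*—Pseudo-transient continuation, quadratic programming, early termination, model predictive control**

## I. Introduction

Real-time optimal control relies on solvers that are stopped in finite time, so that the plant receives a point of their transient. Calogero, Pagone, and Rizzo [1] proposed a fast QP solver based on pseudo-transient continuation (PTC), which turns the Karush-Kuhn-Tucker (KKT) conditions into a globally convergent flow of the multipliers. A related dual flow has been proposed for analogue hardware [2]. The solver of [1] starts from zero multipliers and tests feasibility and stationarity, but not complementarity. As stationarity holds by construction, it stops as soon as it becomes feasible. It is then natural to ask whether the first feasible point is optimal and, if not, how costly it can be.

Available estimates for the last primal iterate of dual gradient methods are additive and grow with the size of the optimal multipliers [3]–[5]. Averaged cold-started iterates never exceed the optimal cost [4, Sec. 3.2], but PTC does not average. A multiplicative bound of $4$ follows at once from [4, Lemma 2.2] and the monotonicity of the objective along projected gradient flows [6], [7]. We improve this bound for every value of the PTC parameter, show that $4$ is nevertheless the best universal constant, and determine the exact first-order rate at which it is approached.

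Our upper bounds use Fukushima's regularized gap function and its descent property [8], together with a path-length estimate. The latter is related to the $O(\sqrt{\log\kappa})$ bound of [9] for unconstrained quadratics with condition number $\kappa$. Our lower bound draws on spiraling steepest descent curves [10] and on the device of rotating a vector by many nearby projections (see, e.g., [11]).

*Outline:* Section II states the problem and proves the upper and lower bounds. Section III applies them to Model Predictive Control (MPC). Section IV discusses tuning and tolerances, and Section V concludes the letter.

## II. Suboptimality of the First Feasible Point

Consider the QP

$$\min_y J(y)=\tfrac12y^\top Hy+c^\top y\quad\text{s.t.}\quad Cy=p,\quad Dy\le q,\tag{1}$$

where $H=H^\top\succ0$ and $C$ has full row rank. Let $y_0$ minimize $J$ subject to $Cy=p$ only. Norms are Euclidean or spectral, while $\min$, $\max$, and $(\cdot)_+$ act component-wise on vectors.

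*Assumption 1:* Problem (1) is feasible, and its solution $y^*$ differs from $y_0$.

Uniqueness of the multipliers is not required. Let the columns of $Z$ form a basis of $\ker C$ with $Z^\top HZ=I$. The cold-started PTC system [1, Eqs. (12), (22)] reads

$$\dot\lambda=-\beta\max\{Dy-q,\alpha\lambda\},\quad y=y_0+ZZ^\top D^\top\lambda,\quad\lambda(0)=0,\tag{2}$$

with $\alpha,\beta>0$. Rescaling time, we take $\beta=1$. Set

$$x=-\lambda,\quad A=-DZ,\quad b=Dy_0-q,\quad y=y_0+Zz.$$

Then $J(y)-J(y_0)=\frac12\|z\|^2$, the inequality constraints become $w=Az-b\ge0$, and (2) becomes

$$\dot x=-\min\{w,\alpha x\},\quad z=A^\top x,\quad x(0)=0.\tag{3}$$

The dual Hessian is $G=AA^\top$. Since $\dot x\ge-\alpha x$, we have $x\ge0$.

With the equality multipliers given by [1, Eq. (12b)], stationarity and $Cy=p$ hold at all times. Hence, with zero tolerances, the test [1, Eq. (33)] is first met at

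$$T=\inf\{t\ge0:\ w(t)\ge0\}.$$

We call *ideal solver* the one that integrates (3) exactly and returns $y(T)$ when $T<\infty$. Define $\eta(t)\ge0$ by

$$\eta(t)^2=\frac{J(y(t))-J(y_0)}{J(y^*)-J(y_0)}=\frac{\|z(t)\|^2}{\|z^*\|^2}.\tag{4}$$

Our object is the worst-case ratio $\rho(\kappa)$. It is the supremum of $\eta(T)^2$ over all QPs satisfying Assumption 1, of any size, and all $\alpha$ such that $\|G\|\le\kappa\alpha$ and $T<\infty$.

### A. A Bound Valid at Every Instant

Let $f=\min\{w,\alpha x\}$ and $s=w-f=(w-\alpha x)_+$, and define

$$m=x^\top s,\qquad g=b^\top x-\tfrac12\|z\|^2,\qquad E=\tfrac12\|f\|^2+\alpha m.$$

Here $m\ge0$, $g$ is the dual objective, and $E$ is a multiple of the regularized gap function. We begin with a technical lemma.

*Lemma 1:* Along (3), for every $\zeta$ with $A\zeta\ge b$,

$$\dot g=E+\tfrac12\|f\|^2=2E-\alpha m,\tag{5a}$$

$$\dot E=-\|\dot z\|^2-\alpha^2m,\tag{5b}$$

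$$m\le\tfrac12\|z\|^2\le m+2g,\tag{5c}$$

$$\|z-\zeta\|^2=\|\zeta\|^2-2g-2x^\top(A\zeta-b).\tag{5d}$$

*Proof:* If $s_i>0$, then $f_i=\alpha x_i$, so $s^\top f=\alpha m$. Therefore $\dot g=w^\top f=\|f\|^2+\alpha m$, which is (5a).

Likewise, $E=\frac12\|w\|^2-\frac12\|s\|^2$. This function is continuously differentiable and, since $\dot w=-Gf$,

$$\dot E=w^\top\dot w-s^\top(\dot w+\alpha f)=-f^\top Gf-\alpha^2m,$$

which is (5b).

In particular, $E$ is nonincreasing. Using $x(0)=0$ and (5a),

$$\|x(t)\|\,\|f(t)\|\le\int_0^t\|f(\tau)\|\sqrt{2E(\tau)}\,d\tau\le\int_0^t\left(\tfrac12\|f\|^2+E\right)d\tau=g(t).$$

Since $\frac12\|z\|^2=g+x^\top w=g+m+x^\top f$, (5c) follows. Finally, (5d) is obtained by expanding the square and using $z=A^\top x$. ■

Scaling $b$ by a positive number scales both the trajectory and $z^*$, so we may assume $\|z^*\|=1$. Let $r=\|z-z^*\|$ and $\sigma=x^\top(Az^*-b)\ge0$. By (5d) and $r\ge|\eta-1|$,

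$$r^2=1-2g-2\sigma,\qquad0\le g\le g+\sigma\le\tfrac12\eta(2-\eta).\tag{6}$$

Thus $\eta\le2$, which is the elementary bound recalled in Section I. Moreover, $b\le Az^*$, (5c), and (6) give

$$E(0)=\tfrac12\|b_+\|^2\le\tfrac12\|G\|,\qquad E\ge\alpha m\ge\tfrac{\alpha}{2}\eta(3\eta-4).\tag{7}$$

*Theorem 1:* Let Assumption 1 hold and $\|G\|\le\kappa\alpha$. Then $\eta(t)\le\eta_\kappa$ for all $t\ge0$, where $\eta_\kappa$ is the unique root in $(4/3,2)$ of

$$\eta(3\eta-4)\exp\left(\frac{2\eta}{2-\eta}\right)=\kappa.\tag{8}$$

*Proof:* Fix $t$ with $\eta=\eta(t)>4/3$. By (5a), (5b), and (7), $\dot g\ge E>0$ on $[0,t]$. Let $\ell=\int_0^t\|\dot z\|\,d\tau$. The Cauchy-Schwarz inequality and (5b) yield

$$\ell^2\le g(t)\int_0^t\frac{-\dot E}{\dot g}\,d\tau.\tag{9}$$

Since $\eta\le\ell$, it follows from (6) and (7) that

$$\eta^2\le g(t)\ln\frac{E(0)}{E(t)}\le\frac{\eta(2-\eta)}{2}\ln\frac{\kappa}{\eta(3\eta-4)}.$$

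Hence $\eta<2$, and the left-hand side of (8) is at most $\kappa$. That side increases from $0$ to $\infty$ on $(4/3,2)$, which proves the claim. ■

### B. Suboptimal Termination for Arbitrarily Large $\alpha$

Increasing $\alpha$ improves the bound of Theorem 1, but it does not make the solver exact.

*Proposition 1:* There is a QP with two variables and three inequality constraints on which the ideal solver returns the same non-optimal point for all sufficiently large $\alpha$. Consequently, $\inf_{\kappa>0}\rho(\kappa)>1$.

*Proof:* Let the rows of $A$ be $a_1,a_2,a_3\in\mathbb R^2$, with $\|a_1\|^2=\|a_2\|^2=2$, $a_1^\top a_2=1$, and $a_3=-2a_1-a_2$. For small $\varepsilon\ge0$, consider

$$G=\begin{bmatrix}2&1&-5\\1&2&-4\\-5&-4&14\end{bmatrix},\qquad b=\begin{bmatrix}2\\4\\-8-\varepsilon\end{bmatrix}.$$

The kernel of $G$ is spanned by $(2,1,1)$, and $2w_1+w_2+w_3=\varepsilon$. The KKT conditions hold at $x^*=(0,2,0)$, with $w^*=(0,0,\varepsilon)$. We construct a curve in two phases and then check that it solves (3).

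In the first phase, $x=(e^{-t}-e^{-3t},\ 2-e^{-t}-e^{-3t},\ 0)$. Then

$$w=(e^{-t}-3e^{-3t},\ -e^{-t}-3e^{-3t},\ \varepsilon-e^{-t}+9e^{-3t}),$$

and $\dot x_i=-w_i$ for $i=1,2$. This phase is infeasible, since $w_2<0$. It ends at the first zero $t_1=\ln3+O(\varepsilon)$ of $w_3$, where

$$x=\tfrac1{27}(8,44,0)+O(\varepsilon),\qquad w=\tfrac19(2,-4,0)+O(\varepsilon).$$

In the second phase, let $\dot x=-w$ and $\tau=t-t_1$. The vector $\hat w=w-\frac\varepsilon6(2,1,1)$ is orthogonal to $\ker G$, decays exponentially, and satisfies

$$\dot{\hat w}_1=-12\hat w_1-6\hat w_2,\qquad\dot{\hat w}_2=-9\hat w_1-6\hat w_2.$$

These equations preserve the initial signs $\hat w_1>0>\hat w_2$.

For $\varepsilon=0$, $w_3$ is a combination of two real exponentials that vanishes at $\tau=0$ with derivative $-2/3$. It is therefore negative for $\tau>0$, and every $x_i$ is monotone. Conservation of $2x_1+x_2+x_3$ shows that $x\to\frac1{27}(2,55,1)>0$.

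For small $\varepsilon>0$, we have $w>0$ at some $\tau_2=O(\ln(1/\varepsilon))$, while $x$ differs from the previous solution by $O(\varepsilon(1+\tau))$. Also, $w_3<0$ on an interval $(0,\tau_0]$ independent of $\varepsilon$. Hence $x>0$ on $(0,\tau_2]$.

Fix such an $\varepsilon$. Up to time $t_1+\tau_2$, each $x_i$ is positive after it starts to move, and $w_i\le0$ just after that instant. By compactness, $w_i\le\alpha x_i$ holds for all moving components when $\alpha$ is large. In the first phase, $\min\{w_3,\alpha x_3\}=0$. The curve thus solves (3) for all large $\alpha$, with $t_1<T<t_1+\tau_2$. Since $w_1(T)>\varepsilon/3>w_1^*$, the returned point is not $y^*$. ■

### C. The Sharp Asymptotic Law

We now construct QPs whose trajectories make half a turn around the optimum before becoming feasible. Let $e_1=(1,0)$.

*Lemma 2:* For every sufficiently large integer $M$, let $N=M^4$ and $\theta=\pi/N$. There exist $A\in\mathbb R^{N,2}$, $\alpha>0$, and $t_2>0$ with the following properties:

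1. $K=\{v:Av\ge0\}$ is the cone of polar angles $[\pi+\theta,\pi+2\theta]$;
2. $\ln(\|G\|/\alpha)<2\pi M+24\ln M+1$;
3. for $b=-Ae_1$, the curve $v=z+e_1$ generated by (3) satisfies $Av(t_2)>0$ and $\|v(t)\|\ge r_M$ on $[0,t_2]$, where $r_M=1-\pi/M-O(M^{-2})$.

*Proof:* For $k=2,\dots,N+1$, let $A$ have the row $\sqrt{\gamma_k}\,n_k^\top$, where

$$n_k=(-\sin k\theta,\cos k\theta),\qquad\gamma_k=e^{-2Mk\theta}.$$

Set $\gamma=\gamma_{N+1}$, $\alpha=\gamma N^{-5}$, $t_1=N^2/\gamma$, and $t_2=2t_1$. If $v$ has polar coordinates $(r,\varphi)$, then $n_k^\top v=r\sin(\varphi-k\theta)$, which gives property 1. Property 2 follows from $\|G\|\le N$. Note that $w=Av$, $v(0)=e_1$, and $z^*=-e_1$, because the origin is the point of $K$ nearest to $e_1$.

*Step 1: a comparison flow.* Let $U(v)=\frac12\|(-Av)_+\|^2$ and consider $\dot{\tilde v}=-\nabla U(\tilde v)$, $\tilde v(0)=e_1$. Let $(r,\varphi)$ be the polar coordinates of $\tilde v$, and let $u_k=k\theta-\varphi$. For $0\le\varphi\le\pi+\theta$,

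$$-\frac{\dot r}{r}=S:=\sum\gamma_k\sin^2u_k,\qquad\dot\varphi=\Omega:=\sum\gamma_k\sin u_k\cos u_k,$$

where the sums run over the rows with $0<u_k<\pi$. We claim that

$$\Omega\ge(M-1)S.\tag{10}$$

Define $\chi(u)=e^{-2Mu}\sin u\,(\cos u-(M-1)\sin u)$ on $[0,\pi]$, and $\chi=0$ elsewhere. Then (10) is equivalent to $\sum_{k=2}^{N+1}\chi(u_k)\ge0$. On $(0,\pi)$,

$$|\chi'(u)|\le e^{-2Mu}(1+4Mu+2M^2u^2)\le2,$$

so $\chi$ is 2-Lipschitz on $\mathbb R$. Integration by parts gives

$$\int_0^\pi\chi\,du=\int_0^\pi e^{-2Mu}\sin^2u\,du=\frac{1-e^{-2\pi M}}{4M(M^2+1)}.$$

The Riemann sum $\theta\sum_{k\in\mathbb Z}\chi(u_k)$ differs from this integral by $O(M^{-4})$, uniformly in $\varphi$. The terms with $k\le1$ contribute at most $2\theta^2$ to it. Hence $\sum_{k\ge2}\chi(u_k)>0$ for large $M$.

On $(0,\pi)$, the function $\chi$ changes sign once, from positive to negative. Thus the sum truncated at $k=N+1$ either contains no negative term or omits only nonpositive ones. This proves (10).

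*Step 2: convergence of the comparison flow.* The angle $\pi+\theta$ is an equilibrium of the angular equation, so $d=\pi+\theta-\varphi$ stays positive.

We have $S\ge\gamma d^2/32$. Indeed, if $d\le\pi/2$, this follows from the term $u_{N+1}=d$. Otherwise, some $u_k$ lies in $[\pi/4,\pi/2]$, and $d\le4$. For $M\ge33$, (10) then gives $\dot d\le-\gamma d^2$, whence $d(t)\le1/(\gamma t)$.

Also by (10), $0\le-\dot r/r\le\dot\varphi/(M-1)$. Therefore $\tilde v$ tends to a point $\bar v$ of angle $\pi+\theta$, and

$$\|\tilde v(t)\|\ge\|\bar v\|\ge e^{-(\pi+\theta)/(M-1)},\qquad\|\tilde v(t)-\bar v\|\le2d(t).\tag{11}$$

*Step 3: comparison with PTC.* Let $\hat e$ be the unit vector of angle $\pi+3\theta/2$. Then $n_k^\top\hat e\ge\sin(\theta/2)\ge1/N$ for every row. Since $z=\sum_k\sqrt{\gamma_k}\,x_kn_k$ and $\|z\|\le2$,

$$\sum_k\sqrt{\gamma_k}\,x_k\le2N.\tag{12}$$

By (3), $\dot v=-\nabla U(v)-A^\top\min\{w_+,\alpha x\}$. By (12), the last term has norm at most $2N\alpha$. As $\nabla U$ is monotone,

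$$\|v(t)-\tilde v(t)\|\le2N\alpha t\le4N^{-2},\qquad0\le t\le t_2.\tag{13}$$

Together with (11), this proves the norm bound in property 3, with $r_M=e^{-(\pi+\theta)/(M-1)}-4N^{-2}$.

*Step 4: strict feasibility.* On $[t_1,t_2]$, (11) and (13) give $\|v-\bar v\|\le6N^{-2}$. For $k\le N$, we have $n_k^\top\bar v\ge\frac12\sin\theta\ge1/N$. Using (12) and $\gamma\le\gamma_k$,

$$w_k\ge\frac{\sqrt{\gamma_k}}{2N}>2N^{-4}\sqrt{\gamma_k}\ge\alpha x_k.$$

These constraints are thus strictly satisfied, with $f_k=\alpha x_k$. Writing $j=N+1$, we obtain

$$\dot z=-\alpha z+(\alpha x_j-f_j)\sqrt\gamma\,n_j.$$

Let $\omega=n_j^\top v$. Since $n_j^\top z=\omega-\sin\theta$ and $\alpha x_j-f_j\ge-w_j=-\sqrt\gamma\,\omega$,

$$\dot\omega\ge\alpha\sin\theta-(\gamma+\alpha)\omega.$$

As $|\omega(t_1)|\le1$, it follows that

$$\omega(t_2)\ge\frac{\alpha\sin\theta}{\gamma+\alpha}-2e^{-N^2}\ge N^{-6}-2e^{-N^2}>0.$$

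Hence $Av(t_2)>0$. ■

The following theorem, our main result, shows that these spirals are asymptotically the worst instances in any dimension.

*Theorem 2:* As $\kappa\to\infty$,

$$\rho(\kappa)=4-\frac{8\pi^2}{\ln\kappa}+O\left(\frac{\ln\ln\kappa}{\ln^2\kappa}\right).\tag{14}$$

Moreover, under Assumption 1, if $\kappa\ge4$ and $\|G\|\le\kappa\alpha$, then

$$\eta(t)\le2-\frac{2\pi^2}{\ln(2\kappa)+20\pi^2}\qquad\forall t\ge0.\tag{15}$$

*Proof:* We first prove (15). Normalize $\|z^*\|=1$, fix $t$, and let $\varepsilon=2-\eta(t)$, which is positive by Theorem 1. If $\varepsilon>1/10$, (15) is immediate, so assume $\varepsilon\le1/10$.

By (6), $g(t)+\sigma(t)\le\varepsilon$. By (7) and the monotonicity of $E$, we have $\dot g\ge E\ge\alpha$ on $[0,t]$, and so $\alpha t\le\varepsilon$. Since $\dot\sigma\ge-\alpha\sigma$, it follows that $\sigma(\tau)\le e^{\alpha t}\sigma(t)\le2\varepsilon$ for $\tau\le t$. Then (6) gives

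$$r(\tau)^2\ge1-6\varepsilon,\qquad0\le\tau\le t.$$

Let $\pi\delta$, with $\delta\in[0,1]$, be the angle between $z^*$ and $z(t)-z^*$. Seen from $z^*$, the endpoints $z(0)=0$ and $z(t)$ are separated by the angle $\pi(1-\delta)$. Projecting the trajectory radially onto a sphere centered at $z^*$ yields

$$\ell^2\ge(1-6\varepsilon)\pi^2(1-\delta)^2.\tag{16}$$

On the other hand, (5c) gives $m\le2$, so $\dot g\ge\max\{E,2E-2\alpha\}$ by (5a). From (7) and (9),

$$\ell^2\le g(t)\int_\alpha^{\alpha\kappa/2}\frac{dE}{\max\{E,2E-2\alpha\}}\le\frac{g(t)}2\ln(2\kappa).\tag{17}$$

At time $t$, we have $0.9\le r\le1-g$. The law of cosines gives

$$1+r-\eta=\frac{4r\sin^2(\pi\delta/2)}{1+r+\eta}\ge\frac{\delta^2}2.$$

Adding $1-r\ge g$ yields $\varepsilon\ge g+\delta^2/2$. By the Cauchy-Schwarz inequality,

$$1=\big((1-\delta)+\delta\big)^2\le\left(\frac{(1-\delta)^2}{g}+2\right)\left(g+\frac{\delta^2}{2}\right),$$

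so $(1-\delta)^2/g\ge1/\varepsilon-2$. Combining this with (16) and (17),

$$\ln(2\kappa)\ge2\pi^2(1-6\varepsilon)\left(\frac1\varepsilon-2\right)\ge2\pi^2\left(\frac1\varepsilon-8\right).$$

This implies (15) and, by squaring, the upper bound in (14).

For the lower bound, take the largest integer $M$ such that $2\pi M+24\ln M+1\le\ln\kappa$. Then $M=(\ln\kappa)/(2\pi)-O(\ln\ln\kappa)$. In the QP of Lemma 2, $T<t_2$ and $v(T)\in K$, so

$$\eta(T)=\|v(T)-e_1\|\ge1+r_M\cos2\theta=2-\frac{\pi}{M}-O(M^{-2}).$$

Substituting $M$ and squaring completes the proof. ■

## III. Application to Model Predictive Control

The point returned in Lemma 2 is nearly the reflection of $y_0$ through $y^*$, and this can reverse a control action. Consider the stable scalar plant

$$\xi_{k+1}=a\xi_k-e_1^\top u_k,\qquad0<a<1,\quad u_k\in\mathbb R^2,\tag{18}$$

and the MPC problem with horizon one

$$\min_{u\in\mathcal U}\ J(u)=\tfrac12P(a\xi_k-e_1^\top u)^2+\tfrac12u^\top Ru,\tag{19}$$

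where $P>0$, $R\succ0$, and $\mathcal U=\{u:Du\le q\}$ contains the origin.

*Theorem 3:* The following statements hold for (18)–(19).

1. Exact MPC gives $|\xi_{k+1}|\le a|\xi_k|$.
2. The cold-started PTC flow, stopped at any time, gives $|\xi_{k+1}|\le2a|\xi_k|$. The closed loop is thus globally exponentially stable if $a<1/2$.
3. For every $a\in(1/2,1)$, there exist $P,R,D,q,\alpha$, with $\mathcal U$ unbounded and containing the origin in its interior, such that the ideal solver makes $\xi_k$ diverge exponentially from every sufficiently large $\xi_0$. All applied inputs are feasible.

*Proof:* Statement 1 follows by comparing the optimal cost with $J(0)$.

For statement 2, let $u^\circ$ be the unconstrained minimizer and $H=Pe_1e_1^\top+R$. Applying (5d) to the feasible input $0$ gives, along the flow,

$$P(e_1^\top u)^2\le u^\top Hu\le(u^\circ)^\top Hu^\circ=2\big(J(0)-J(u^\circ)\big)\le Pa^2\xi_k^2.$$

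Hence $|e_1^\top u|\le a|\xi_k|$, as required.

For statement 3, take $A$, $\alpha$, $K$, and $\hat e$ from Lemma 2 and its proof. Choose $P<1$ close to $1$ and $M$ large, so that

$$a(1+Pr_M\cos2\theta)>1.\tag{20}$$

Set $R=\operatorname{diag}(1-P,1)$, $D=-A$, and $q=A\hat e>0$. Then $H=I$, $u^\circ=Pa\xi_ke_1$, and $\mathcal U=K-\hat e$.

For $\xi_k>0$, define $v=(u+\hat e)/(Pa\xi_k)$. By homogeneity, $v$ evolves as in Lemma 2, with $e_1$ replaced by $e_1+\hat e/(Pa\xi_k)$. As $\xi_k\to\infty$, it converges uniformly on $[0,t_2]$ to the curve of that lemma.

Therefore, for large $\xi_k$, the solver stops before $t_2$, at a point $v\in K$ with $\|v\|\ge r_M-o(1)$. Substituting in (18),

$$\xi_{k+1}\ge\big(a(1+Pr_M\cos2\theta)-o(1)\big)\xi_k.$$

By (20), the factor exceeds a fixed number greater than one whenever $\xi_k$ is large enough. Induction on $k$ concludes the proof. ■

## IV. Practical Implications

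### A. Choice of the PTC Parameter

Table I lists guarantees obtained by evaluating (8). They hold for the exact flow with any tolerances and any time limit, and they do not depend on the number of variables or on the size of the multipliers.

**TABLE I. Guaranteed cost ratio (4) at every instant**

| $\lVert G\rVert/\alpha$ at most | $42$ | $300$ | $2200$ | $8\times10^5$ |
|---|---|---|---|---|
| Cost ratio at most | $2$ | $2.25$ | $2.5$ | $3$ |

### B. Robustness of the Lower Bounds

*1) Positive tolerances:* Fix an instance with $T<\infty$ and a time limit larger than $T$. The constraint violation is bounded away from zero on compact subsets of $[0,T)$, so the stopping time tends to $T$ as the tolerances vanish. The lower bounds of Section II are therefore approached with small positive tolerances, whose size depends on the instance.

*2) Unique multipliers:* Replacing $A$ by $[A\ \ \delta I]$ in Lemma 2, with $b$ unchanged, makes $G$ positive definite and cannot increase the optimal cost. The trajectory on $[0,t_2]$ depends continuously on $\delta$, and feasibility at $t_2$ is strict. Letting $\delta\to0$ shows that (14) also holds within the class of QPs with unique multipliers, as considered in [1].

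### C. A Safe Termination Test

Weak duality gives

$$J(y)-J(y^*)\le\tfrac12\|z\|^2-g=\lambda^\top(Dy-q).$$

Adding the standard duality-gap test $\lambda^\top(Dy-q)\le\epsilon$ thus limits the excess cost to $\epsilon$, at the price of one inner product per check. Our examples concern the termination rule as stated in [1]. They do not contradict the asymptotic convergence of PTC or the quadrotor simulations reported there.

## V. Conclusions

This letter has studied the first feasible point of the cold-started, exactly integrated PTC flow. Its worst-case cost ratio equals $4-(8\pi^2+o(1))/\ln\kappa$ as $\kappa\to\infty$, and two variables suffice to attain this law. With polyhedral input constraints, the resulting error can destabilize a plant that is stable both in open loop and under exact MPC.

The exact value of $\rho(\kappa)$ at finite $\kappa$ remains open. In particular, we have shown only that $1<\lim_{\kappa\to0}\rho(\kappa)\le16/9$. Extensions to Runge-Kutta discretizations and to warm starts are also left for future work.

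## References

[1] L. Calogero, M. Pagone, and A. Rizzo, "Enhanced quadratic programming via pseudo-transient continuation: An application to model predictive control," *IEEE Control Systems Letters*, 2024, doi: 10.1109/LCSYS.2024.3410895.

[2] N. Ramesh, R. Drummond, P. R. Baldivieso-Monasterios, M. Jones, and Y. Nie, "Model predictive control on analogue hardware: A dual-flow approach," arXiv:2611.15934, 2026.

[3] A. Beck and M. Teboulle, "A fast dual proximal gradient algorithm for convex minimization and applications," *Operations Research Letters*, vol. 42, no. 1, pp. 1–6, 2014.

[4] I. Necoara and A. Patrascu, "Iteration complexity analysis of dual first order methods for conic convex programming," *Optimization Methods and Software*, vol. 31, 2016, arXiv:1409.1462.

[5] J. Lu and M. Johansson, "Convergence analysis of approximate primal solutions in dual first-order methods," *SIAM Journal on Optimization*, vol. 26, 2016, arXiv:1502.06368.

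[6] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 119, pp. 235–259, 2003.

[7] A. Gokhale, A. Davydov, and F. Bullo, "Proximal gradient dynamics: Monotonicity, exponential convergence, and applications," arXiv:2409.10664, 2024.

[8] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

[9] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021, arXiv:1908.01089.

[10] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[11] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel Journal of Mathematics*, vol. 219, pp. 271–286, 2017.
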